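# Sparse Reconstruction with the Best Separable Approximation in Hindsight

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative shrinkage methods minimize a least-squares term plus a regularizer by replacing the Hessian with a diagonal matrix. The best diagonal depends on the unknown solution. We show that, when cost is measured in matrix-vector products, it need not be known. We treat a class of convex regularizers that contains even separable penalties, the complex $\ell_1$ norm, and group $\ell_q$ norms. After $N$ products, our randomized method has objective error at most $W_N^2/N^3$ times a polylogarithmic factor, plus a tolerance that enters the logarithms. Here $W_N$ is the largest value of $\sum_i|x_i^\star|\,\|Pa_i\|$ over orthogonal projectors $P$ of rank at most $N$, where $x^\star$ is a solution and the $a_i$ are the columns of the matrix. We assume that $N$ exceeds a polylogarithmic threshold, that crude bounds on the data and solution are known, and that auxiliary convex subproblems are solved exactly.**

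**Up to logarithms, the method matches the accelerated rate in the best diagonal metric for the solution, and attains the rate $N^{-2}$ in every absolute norm at once. We also prove a converse. On any problem class closed under shrinking the Hessian and the solution coordinates, the method matches, up to logarithms, every worst-case guarantee of order $N^{-\alpha}$, $0\le\alpha\le3$, that any randomized method achieves.**

***Index Terms*—Sparse approximation, group sparsity, diagonal preconditioning, matrix-vector complexity, lower bounds.**

## I. Introduction

### A. Problem Formulation

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+c(x),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

The matrix $A\in\mathbb R^{k\times n}$ has columns $a_1,\dots,a_n$, and $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices). The regularization parameter is absorbed into $c$. A method is given $y$ and $c$, but learns about $A$ only through *products* $v\mapsto Av$ and $v\mapsto A^Tv$. Its cost is the number of products.

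The SpaRSA framework of Wright, Nowak, and Figueiredo [1] replaces $A^TA$ by a multiple of the identity, estimated from the latest step. The resulting subproblem decouples when $c$ is separable or group-separable. This lets one algorithm handle the $\ell_1$ norm, complex data, and group $\ell_2$ and $\ell_\infty$ norms.

Any diagonal matrix preserves this decoupling. If a diagonal $D\succeq A^TA$ is supplied, an accelerated proximal method [2], [3] started at zero has error $O(x^{\star T}Dx^\star/N^2)$. A good $D$ is therefore small where $x^\star$ is large, and can afford to be large where $x^\star$ vanishes. Choosing it appears to require the support and magnitudes of the solution.

We ask whether one method can compete with every such choice, and whether the resulting guarantee can be improved by any other use of products.

### B. Overview of the Results

Both answers are expressed through the quantity

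$$W_N(u)=\max_{\operatorname{rank}P\le N}\ \sum_{i=1}^n|u_i|\,\|Pa_i\|, \tag{2}$$

where $P$ ranges over orthogonal projectors on $\mathbb R^k$. It involves only the columns in the support of $u$.

Suppose that $c$ is *admissible* (Section II-A) and that $N$ is at least polylogarithmic. Theorem 1 shows that, with high probability, the output $\hat x$ satisfies

$$\phi(\hat x)\le\phi(u)+\mathrm{polylog}(nN/\varepsilon)\,\frac{W_N(u)^2}{N^3}+\varepsilon$$

simultaneously for all $u$ in a bounding cube, after a normalization of the data. Up to the logarithmic factor and the tolerance $\varepsilon$, this has four consequences.

(a) The error is at most $u^TDu/N^2$ for every positive diagonal $D\succeq A^TA$. It is smaller when the eigenvalues of $D^{-1}A^TA$ decay.

(b) The rate is at least as fast as $N^{-2}$ when smoothness and solution size are measured in any absolute norm.

(c) No randomized method has a better worst-case guarantee of order $N^{-\alpha}$, $0\le\alpha\le3$, on any hereditary class of problems (Section III).

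(d) For group $\ell_q$ norms with $q\ge2$ and groups of size $l$, the optimal worst-case error is $\min\{N^{-2},\,lN^{-3}\}$ when $N\le n/4$.

The method is not told $D$, the support, or the norm in which it will be judged.

### C. Related Work

The bounds for FISTA and related methods [2], [3] have order $\|A\|^2\|x^\star\|^2/N^2$. Nesterov's non-Euclidean scheme [4] gives $\log n\cdot\max_i\|a_i\|^2\|x^\star\|_1^2/N^2$. For general smooth convex functions in $\ell_q$ geometry with $q>2$, Guzmán and Nemirovski [5] showed that the best rate in high dimension is $N^{-1-2/q}$, up to logarithms. Thus (b) depends on the structure of $f$.

The closest work is that of Karmarkar, O'Carroll, and Sidford [6]. They solve $\ell_2$–$\ell_1$ matrix games with $\tilde O(\epsilon^{-2/3})$ products, matching the deterministic lower bound of Kornowski and Shamir [7]. For consistent systems over an $\ell_1$ ball, this gives a squared residual of order $N^{-3}$, up to logarithms. The idea of learning a low-rank model in a local norm comes from their work. Ouyang [8] obtained the rate $N^{-3}$ for quadratics over the $\ell_1$ ball under Euclidean smoothness. These results fix the geometry in advance.

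Diagonal scalings are learned by AdaGrad [9]. Its accelerated versions [10] have error of order $R^2\operatorname{tr}(D)/N^2$, up to logarithms, on a domain of $\ell_\infty$ diameter $R$. Combined with the $\pi/2$ theorem [11], this already gives (b) on a cube. That bound charges every coordinate the same radius, so it does not benefit from sparsity. The methods of [12], [13] seek a diagonal with a good condition number, a goal that does not depend on the solution. Adapting to unknown gradient scales and an unknown comparator at once meets an obstruction in online learning [14]. We avoid it by probing $A$ before committing to a step.

Several of our tools are borrowed. The outer iteration uses estimate sequences [3], a ball-constrained dual step in the spirit of [15], and damping as in [16]. The probes use Schatten-norm potentials and matrix powers, as in [17], [18]. The comparison of subproblem solutions builds on Topkis [19].

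The lower bound uses the hidden random matrix technique of [20]. Sharp randomized lower bounds for linear systems appear in [21]. Their instances have dimension much larger than the number of products, whereas we need the two to be proportional.

### D. Outline of the Paper

Section II describes the method and states its guarantee. Section III gives the converse, and Section IV specializes both to group-separable norms. The two theorems are proved in the Appendix.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Absolute values, inequalities, minima $\wedge$, and maxima $\vee$ of vectors are taken componentwise.

## II. The Proposed Approach

### A. Admissible Regularizers

We call $c:\mathbb R^n\to[0,\infty]$ *admissible* if it is closed and convex, $c(0)=0$, $c(x)=c(|x|)$, and

$$c\big((\gamma x)\wedge x'\big)+\gamma\,c\big(x\vee(x'/\gamma)\big)\le\gamma\,c(x)+c(x') \tag{3}$$

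for all $x,x'\ge0$ and $\gamma\in\{1,2\}$. For $\gamma=1$, this is submodularity. Sums and positive multiples of admissible functions are admissible. There are two basic families.

*Separable penalties.* Let $c(x)=\sum_ic_i(x_i)$, with each $c_i$ even, closed, convex, and zero at the origin. In a coordinate with $\gamma x_i\ge x_i'$, (3) is an equality. Otherwise $\gamma x_i$ and $x_i'/\gamma$ both lie in $[x_i,x_i']$, and bounding $c_i$ by its chord gives (3). This family includes $\ell_q^q$ penalties with $q\ge1$, the elastic net, and symmetric box constraints.

*Group norms.* If $c$ is positively homogeneous, (3) is submodularity applied to $\gamma x$ and $x'$. For an index set $I$ and $1\le q<\infty$, the function $S(x)=\sum_{i\in I}x_i^q$ is nondecreasing on the orthant and satisfies $S(x\wedge x')+S(x\vee x')=S(x)+S(x')$. Concavity of $t^{1/q}$ then makes $\|x_I\|_q$ submodular. The case $q=\infty$ follows by taking limits.

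Hence every nonnegative combination of group $\ell_q$ norms is admissible, even when the groups overlap. The complex $\ell_1$ norm is a group $\ell_2$ norm of the real and imaginary parts.

### B. The Separable Approximation

We normalize the problem so that

$$\|a_i\|\le1\ \text{ for all } i,\qquad\|y\|\le1, \tag{4}$$

and compete with points in the cube $\mathcal B=[-1,1]^n$. Crude bounds suffice for this purpose. If $\|a_i\|\le a$, $\|y\|\le aR$, and $\|u\|_\infty\le R$, rescaling changes only the additive term in Theorem 1, from $\varepsilon$ to $\varepsilon a^2R^2$.

Given a budget $N$ and a tolerance $\varepsilon\in(0,1)$, put

$$L=\lceil8\log(nN/\varepsilon)\rceil+60,\qquad\delta=e^{-L/4},\qquad K=480,\qquad T=\Big\lfloor\frac{N}{100L^5}\Big\rfloor. \tag{5}$$

The method maintains a growing subspace $U\subset\mathbb R^k$ with projector $P$. It applies $A^T$ to each new basis vector, so $PA$ is always known. This determines scales $\beta_i$ and a separable function $\psi_\beta$:

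$$\beta_i=\sqrt{\delta^2+\|Pa_i\|^2},\qquad\psi_\beta(z)=\mu\sum_i\beta_i\,\omega(z_i),\qquad\omega(t)=16L|t|^{1+1/L}. \tag{6}$$

Here $\mu>0$ is a continuation parameter. For $\delta\le|z_i|\le1$, the $i$th diagonal entry of the Hessian of $\psi_\beta$ has order $\mu\beta_i/|z_i|$. This diagonal responds both to the observed columns and to the size of the coordinates.

### C. The Subproblem and Its Acceptance Test

The difficulty is that $\beta_i$ may badly underestimate the effect of coordinate $i$ on the next step. Replacing it by $\|a_i\|$ would be safe, but would lose the projector in (2). We instead search for directions in which the current scales are too small.

In the following procedure, $F$ is an affine function plus a positive multiple of $c$, and $x\in\mathcal B$ is the current iterate.

**Algorithm** *Probe*$(F,x)$

1. $\beta^{\rm old}\leftarrow\beta$.
2. Compute
$$v=\arg\min_{z\in\mathcal B}\ F(z)+\psi_\beta(z),\qquad w_i=|v_i|+\delta, \tag{7}$$
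$$z=\arg\min_{z\in\mathcal B}\ F(z)+\psi_\beta(z)+\mu\|PA(z-x)\|. \tag{8}$$
3. Return $z$ and the multiplier $d$ described below if
$$\|(I-P)A(z-x)\|\le1280L\sum_i(\beta_i-\beta_i^{\rm old})w_i+\delta. \tag{9}$$
4. Let $M=(I-P)A\operatorname{diag}(w_i/\beta_i)A^T(I-P)$. Draw independent standard Gaussian vectors $g_1,\dots,g_{16L}\in\mathbb R^k$.
5. Enlarge $U$ by $A(z-x)$ and $M^Lg_1,\dots,M^Lg_{16L}$. Update $P$ and $\beta$, and go to line 2.

We call one pass through lines 2–5 a *round*. The optimality conditions of (8) provide $d\in U$ such that

$$\|d\|\le\mu,\qquad d^TA(z-x)=\mu\|PA(z-x)\|, \tag{10}$$

and such that $z$ minimizes $F+\psi_\beta+d^TA(\,\cdot-x)$ over $\mathcal B$.

Neither (7) nor (8) needs new products. Problem (7) decouples whenever $c$ does. The dual of (8) is a concave maximization over a ball of dimension at most $N$, and each evaluation of its objective has the form (7). We assume that these subproblems are solved exactly.

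### D. Outer Iteration and Continuation

The outer iteration maintains a weight $B$ and an affine function $h\le Bf$.

**Algorithm** *Continuation*

1. Set $x=0$, $h=0$, $U=\{0\}$, $B=B_0:=16K^2$, and $\mu=Ln$.
2. Perform the following iteration $T$ times.
   - Set $b=\sqrt B/(4K)$, and let $\ell$ be the tangent affine function of $f$ at $x$.
   - Compute $(z,d)=\textit{Probe}(h+b\ell+(B+b)c,\ x)$.
   - Set $\rho=\|A(z-x)\|$ and $\theta=\min\{1,16K\mu/\rho\}$, with $\theta=1$ if $\rho=0$.
   - Define $\ell_d=\ell+d^TA(\,\cdot-x)/b-\|d\|^2/(2b^2)$.
   - Update simultaneously
$$h\leftarrow h+\theta b\,\ell_d,\qquad x\leftarrow\frac{Bx+\theta bz}{B+\theta b},\qquad B\leftarrow B+\theta b.$$
3. Record $x$. Multiply $h$ and $B$ by $B_0/B$, and halve $\mu$.
4. If $\mu\ge\varepsilon$, go to line 2. Otherwise output the recorded point $\hat x$ with the least objective.

One execution of lines 2–3 is a *phase*. If a call to *Probe* has not returned after $3L^2$ rounds, the method stops and outputs zero.

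### E. Convergence

*Theorem 1:* Let $c$ be admissible, let (4) hold, and let $N\ge CL^5$. With its subproblems solved exactly, Algorithm *Continuation* uses at most $N$ products. With probability at least $1-\varepsilon$, its output satisfies

$$\phi(\hat x)\le\phi(u)+CL^{17}\,\frac{W_N(u)^2}{N^3}+\varepsilon\qquad\text{for all }u\in[-1,1]^n. \tag{11}$$

A norm $\|\cdot\|_X$ is *absolute* if it is unchanged by sign changes of the coordinates. Write $\|A\|_X=\max_{\|x\|_X\le1}\|Ax\|$. Eigenvalues $\lambda_j$ are listed in decreasing order.

*Corollary 2:* In (11), the quantity $W_N(u)^2/N^3$ is at most each of the following.

(a) For every positive diagonal $D$,
$$\frac{u^TDu}{N^2}\cdot\frac1N\sum_{j\le N}\lambda_j(AD^{-1}A^T).$$
In particular, it is at most $u^TDu/N^2$ when $D\succeq A^TA$.

(b) For every absolute norm, $\ \pi\|A\|_X^2\|u\|_X^2/(2N^2)$.

(c) $\ \big(\sum_i|u_i|\,\|a_i\|\big)^2/N^3$.

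*Proof:* Cauchy–Schwarz gives $(\sum_i|u_i|\|Pa_i\|)^2\le u^TDu\cdot\operatorname{tr}(PAD^{-1}A^T)$, and Ky Fan's maximum principle yields (a).

For (b), let $g$ be standard Gaussian. For a suitable sign change $\tilde u$ of $u$,
$$\sum_i|u_i|\,|a_i^TPg|=(Pg)^TA\tilde u\le\|Pg\|\,\|A\|_X\|u\|_X.$$
Take expectations, using $\mathbb E|a_i^TPg|=\sqrt{2/\pi}\,\|Pa_i\|$ and $\mathbb E\|Pg\|\le\sqrt N$.

Part (c) follows from $\|Pa_i\|\le\|a_i\|$. ∎

## III. Optimality

The bound (11) can only improve when $A^TA$ or $|u|$ is made smaller. We show that hard problems can be found below any given pair in these two orders.

*Theorem 3:* Let $A_0\in\mathbb R^{k\times n}$ have columns $a_i$, let $u\in\mathbb R^n$, and put

$$\Sigma=\sum_{i:\,a_i\ne0}|u_i|\,\frac{a_ia_i^T}{\|a_i\|}. \tag{12}$$

Let $1\le m\le k$. Consider any randomized method that uses at most $m/4$ products and may know $A_0$ and $u$. There exist $A\in\mathbb R^{k\times n}$ and $x$ with $A^TA\preceq A_0^TA_0$ and $|x|\le|u|$ such that, on the data $y=Ax$, the output satisfies

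$$\tfrac12\|A\hat x-y\|^2\ge\frac{\lambda_m(\Sigma)^2}{Cm\log(2n)} \tag{13}$$

with probability at least $0.4$.

Call a class $\mathcal C$ of pairs $(A,u)$ *hereditary* if, with $(A,u)$, it contains every pair $(A',u')$ of the same dimensions with $A'^TA'\preceq A^TA$ and $|u'|\le|u|$. Examples are the classes defined by $\|A\|_X\le1$ and $\|u\|_Y\le1$, for any two absolute norms.

*Corollary 4:* Let $\mathcal C$ be hereditary and $0\le\alpha\le3$. Suppose that, for each $t=0,\dots,N$, some method using $t$ products achieves $f(\hat x)\le\Gamma/(t+1)^\alpha$ with probability at least $2/3$ on every system $y=Au$ with $(A,u)\in\mathcal C$.

Then, under the assumptions of Theorem 1 and with probability at least $1-\varepsilon$, Algorithm *Continuation* achieves
$$\phi(\hat x)\le\phi(u)+CL^{20}\,\Gamma/N^\alpha+\varepsilon$$
for all $u\in\mathcal B$ with $(A,u)\in\mathcal C$. The data $y$ need not be consistent.

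*Proof:* Let $P$ attain (2), and apply Theorem 3 with $A_0=PA$. The matrix (12) has rank at most $N$ and trace $W=W_N(u)$. Since $\sum_{m\le N}1/m\le L$, some $m\le\min\{N,k\}$ has $\lambda_m(\Sigma)\ge W/(mL)$.

Take $t=\lfloor m/4\rfloor$. The hard instance belongs to $\mathcal C$, so $W^2/(Cm^3L^3)\le\Gamma(4/m)^\alpha$. Hence $W^2\le CL^3\,\Gamma N^{3-\alpha}$. Substitute this into (11). ∎

## IV. Group-Separable Regularizers

Divide the coordinates into disjoint groups of size $l$, and let $\|x\|_X=\sum_g\|x_{[g]}\|_q$ with $2\le q\le\infty$. The choices $q=2$ and $q=\infty$ give the two group regularizers of [1]. The choice $l=1$ gives the $\ell_1$ norm, and $l=n$ gives the $\ell_q$ norm.

*Corollary 5:* Consider the problems (1), with any number of rows, in which $c=\tau\|\cdot\|_X$ for some $\tau>0$, $\|A\|_X\le1$, $\|y\|\le1$, and some minimizer has $\|x^\star\|_X\le1$. Let $E_N$ be the infimum of the objective errors that can be guaranteed on this class, with probability $2/3$, using $N$ products. If $C\log^5(2n)\le N\le n/4$, then

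$$\frac{1}{C\log(2n)}\cdot\frac{\min\{N,l\}}{N^3}\le E_N\le C\log^{17}(2n)\cdot\frac{\min\{N,l\}}{N^3}.$$

*Proof:* The function $W_N$ is subadditive. If $u$ is supported on one group, then $W_N(u)=W_{\min\{N,l\}}(u)$, because that group's columns span at most $l$ dimensions. Corollary 2(b), applied to each group, gives $W_N(x^\star)^2\le(\pi/2)\min\{N,l\}$. Theorem 1 with $\varepsilon=N^{-3}$ proves the upper bound.

For the lower bound, put $m=4N$ and $l'=\min\{m,l\}$. Let $A_0=(l')^{1/q-1/2}[\,I_m\ \ 0\,]$. Let the first $m$ entries of $u$ equal $(l')^{-1/q}/\lceil m/l\rceil$, and let the rest vanish. With the groups listed consecutively,
$$\|A_0\|_X\le1,\qquad\|u\|_X\le1,\qquad\lambda_m(\Sigma)\ge\sqrt{l'}/(2m).$$

Take $\tau$ to be half the right side of (13). For the instance of Theorem 3, $\phi(x)=\tau\|x\|_X\le\tau$. Thus $\min\phi\le\tau$, every minimizer has norm at most one, and $\|y\|\le1$. Whenever (13) holds, the objective error is at least $\tau$. ∎

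To compare with the bounds of Section I-C, take $q=\infty$ and $l=\sqrt n$. Let $A=[R\ \cdots\ R]$, where $R=\operatorname{diag}(1,l^{-1/2},\dots,l^{-1/2})/\sqrt2$, and let $u$ be the indicator vector of one group. Then $\|A\|_X\le1$ and $\|u\|_X=1$.

Ignoring logarithms, the Euclidean and AdaGrad bounds for this pair have order $n/N^2$. A bound of the form $\max_i\|a_i\|^2\|u\|_1^2/N^3$ has order $n/N^3$. The bound (11) has order at most $1/N^2$.

## V. Concluding Remarks

For least squares with an admissible regularizer, one method competes with every diagonal Hessian approximation, including those chosen with knowledge of the solution. Its guarantee is optimal up to logarithms in the sense of Corollary 4.

These results concern the number of products. The method stores up to $N$ rows of a projected matrix, and we have not bounded the arithmetic needed for its subproblems. The constants and powers of $L$ are large, and we make no claim about practical speed. Corollary 4 does not address rates faster than $N^{-3}$. Total variation, nonconvex regularizers, and nonquadratic data terms are not covered.

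## Appendix

### A. Proof of Theorem 1

We use three lemmas. The choices (5) imply

$$4ne^{-L}\le\delta^2,\qquad11Ln\delta\le\varepsilon,\qquad2nNe^{-L}\le\varepsilon. \tag{14}$$

Also, $\delta\le\beta_i\le1+\delta\le2$ throughout the algorithm.

The first lemma is the only place where (3) is used.

*Lemma 6:* Let $Q$ be admissible with domain contained in $\mathcal B$. For $\delta\le\beta_i\le2$, let $z(t,\beta)$ be the unique minimizer of $Q(z)-t^Tz+\psi_\beta(z)$.

(a) If $\beta'\ge\beta$, then $|z(t,\beta')|\le|z(t,\beta)|$.

(b) If $|t'-t|\le\mu\beta$, then $|z_i(t',\beta)|+\delta\le2(|z_i(t,\beta)|+\delta)$ for all $i$.

*Proof:* The vector $|z(t,\beta)|$ solves the same problem on the nonnegative orthant, with $|t|$ in place of $t$. We may therefore assume that $t,t'\ge0$ and work on the orthant. In each part, denote the two objectives by $J,J'$ and their minimizers by $z,z'$.

For (a), condition (3) with $\gamma=1$ gives
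$$[J'(z\wedge z')-J'(z')]+[J(z\vee z')-J(z)]\le\mu\sum_{i:\,z_i'>z_i}(\beta_i-\beta_i')\big(\omega(z_i')-\omega(z_i)\big)\le0.$$
Both brackets are nonnegative, so both vanish. Uniqueness gives $z'=z\wedge z'$.

For (b), let $I=\{i:z_i'>2z_i\}$ and $\Delta_i=z_i'-2z_i$. Optimality and (3) with $\gamma=2$ give
$$\begin{aligned}0&\le[J'((2z)\wedge z')-J'(z')]+2[J(z\vee(z'/2))-J(z)]\\&\le\sum_{i\in I}\Big[(t_i'-t_i)\Delta_i-\mu\beta_i\int_{2z_i}^{z_i'}\big(\omega'(s)-\omega'(s/2)\big)\,ds\Big].\end{aligned}$$

The integrand equals $16(L+1)s^{1/L}(1-2^{-1/L})$. It is nonnegative, and it is at least $8/e>2$ for $s\ge e^{-L}$, because $1-2^{-1/L}\ge1/(2L)$. The integral is thus at least $2(\Delta_i-e^{-L})$.

It follows that $\sum_{i\in I}\beta_i\Delta_i\le2e^{-L}\sum_i\beta_i\le\delta^2$, by (14). Since $\beta_i\ge\delta$, we obtain $\Delta_i\le\delta$ for every $i\in I$. ∎

Next we describe the event on which the probes succeed. In a round that reaches line 4, put $q_s=M^Lg_s$. Call the round *good* if

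$$\sum_s(a_i^Tq_s)^2\ge8L\,a_i^TM^{2L}a_i\ \text{ for all }i,\qquad\sum_s\|q_s\|^2\le32L\operatorname{tr}M^{2L}. \tag{15}$$

Given the past, the first sum is a multiple of a $\chi^2_{16L}$ variable. The second is $\operatorname{tr}M^{2L}$ times a convex combination of such variables. Chernoff bounds, with Jensen's inequality for the second sum, show that each of the $n+1$ inequalities fails with probability at most $e^{-L}$.

*Lemma 7:* If all its rounds that reach line 4 are good, *Probe* returns within $3L^2$ rounds.

*Proof:* Index the rounds by $j=0,1,\dots$, using superscripts for vectors. Define
$$r_j=\|(I-P_j)A(z^j-x)\|,\qquad s_j=(\operatorname{tr}M_j^{2L+1})^{1/(2L+1)},\qquad\pi_j=\sum_i(\beta_i^j-\beta_i^0)w_i^j.$$
The test (9) reads $r_j\le1280L\pi_j+\delta$.

The multiplier satisfies $|a_i^Td^j|\le\mu\beta_i^j$. Lemma 6(b), applied in both directions, and Lemma 6(a) give

$$\tfrac12w_i^j\le|z_i^j|+\delta\le2w_i^j,\qquad w^{j+1}\le w^j. \tag{16}$$

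Suppose that the test fails in round $j$. Then $r_j>0$, so $M_j\ne0$. Write $\Pi=P_{j+1}-P_j$, a projector of rank at most $17L$.

*Step 1: the residual.* Let $\Phi_j$ be the objective in (8), and let $\Delta=z^{j+1}-z^j$. By (16), both $|z_i^j|$ and $|z_i^{j+1}|$ are at most $2w_i^j$. For $0<|t|\le2w_i^j$,
$$\omega''(t)\ge16(2w_i^j)^{1/L-1}\ge2/w_i^j.$$
Using the optimality of $z^j$, then $\Phi_j\le\Phi_{j+1}$, and then the optimality of $z^{j+1}$, we get
$$\mu\sum_i\frac{\beta_i^j\Delta_i^2}{w_i^j}\le\Phi_j(z^{j+1})-\Phi_j(z^j)\le\Phi_{j+1}(z^j)-\Phi_j(z^j).$$

The norm term in (8) contributes at most $\mu r_j$ to the last difference. For the other term, $\beta_i^{j+1}-\beta_i^j\le\|\Pi a_i\|^2/(2\beta_i^j)$ and $\omega(z_i^j)\le32Lw_i^j$. Its contribution is therefore at most $16\mu L\operatorname{tr}(\Pi M_j)\le272\mu L^2s_j$.

Since $A(z^j-x)\in U_{j+1}$, we have $r_{j+1}\le\|(I-P_j)A\Delta\|$. Consequently,

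$$r_{j+1}^2\le\|M_j\|\sum_i\frac{\beta_i^j\Delta_i^2}{w_i^j}\le s_j\big(r_j+272L^2s_j\big). \tag{17}$$

*Step 2: the matrix.* Each $q_s$ lies in the range of $\Pi$, so $(a_i^Tq_s)^2\le\|\Pi a_i\|^2\|q_s\|^2$. Summing over $s$ and using (15),

$$a_i^TM_j^{2L}a_i\le4\|\Pi a_i\|^2\operatorname{tr}M_j^{2L}. \tag{18}$$

Let $M'=(I-P_j)A\operatorname{diag}(w_i^{j+1}/\beta_i^{j+1})A^T(I-P_j)$. By (16), $0\preceq M'\preceq M_j$. Also, $M_{j+1}$ is a compression of $M'$. Hence $s_{j+1}\le s_j$.

If $\zeta$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $\zeta^TM_j^{2L}\zeta\ge(\zeta^TM_j\zeta)^{2L}\ge\lambda^{2L}$. Therefore
$$s_{j+1}^{2L+1}\le\operatorname{tr}\big[(M')^{2L+1}\big]\le\operatorname{tr}(M'M_j^{2L})=\sum_i\frac{w_i^{j+1}}{\beta_i^{j+1}}\,a_i^TM_j^{2L}a_i.$$

We have $\|\Pi a_i\|^2/\beta_i^{j+1}\le2(\beta_i^{j+1}-\beta_i^0)$. Hölder's inequality gives $\operatorname{tr}M_j^{2L}\le n^{1/(2L+1)}s_j^{2L}\le2s_j^{2L}$. Combining these with (18),

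$$s_{j+1}^{2L+1}\le16\,\pi_{j+1}\,s_j^{2L}. \tag{19}$$

*Step 3: termination.* Put $\eta_j=\max\{r_j,40Ls_j\}$. By (17),
$$r_{j+1}^2\le\Big(\frac1{40L}+\frac{272}{1600}\Big)\eta_j^2\le\frac{\eta_j^2}{4}.$$

Suppose that the test also fails in round $j+1$. If $s_j>32\pi_{j+1}$, then (19) gives $s_{j+1}\le2^{-1/(2L+1)}s_j$. Otherwise,
$$40Ls_{j+1}\le1280L\pi_{j+1}<r_{j+1}\le\eta_j/2.$$
In both cases $\eta_{j+1}\le2^{-1/(2L+1)}\eta_j$.

Initially $r_0\le2n$ and $s_0\le\operatorname{tr}M_0\le2n/\delta$, so $\eta_0\le80Ln/\delta$. A failed test requires $\eta_j>\delta$. The test can therefore fail in round $j$ only if
$$j<(2L+1)\log_2(80Ln/\delta^2)<3L^2-1.\qquad∎$$

We now turn to the outer iteration. Since $f=\ell+\frac12\|A(\,\cdot-x)\|^2$, we have $\ell_d\le f$. The inequality $h\le Bf$ is thus preserved. Define

$$\Psi=h+Bc+\psi_\beta,\qquad\sigma=\min_{\mathcal B}\Psi-B\phi(x).$$

For every $u\in\mathcal B$,

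$$B\big(\phi(x)-\phi(u)\big)\le\psi_\beta(u)-\sigma. \tag{20}$$

*Lemma 8:* An iteration in which *Probe* returns decreases $\sigma$ by at most $2\mu^2$. If $\theta<1$, it increases $\sigma$ by at least $6\mu^2$.

*Proof:* Mark updated quantities with a plus sign, and put $p=\psi_{\beta^+}(z)-\psi_\beta(z)$.

We have $|t|\le3\omega(t)/(16L)+\delta$ for all $t$, and $\beta_i^+-\beta_i\le1$. By (16),
$$\mu\sum_i(\beta_i^+-\beta_i)w_i\le\frac{3p}{8L}+4n\delta\mu.$$
The test (9) now gives $\mu\rho\le\mu\|P^+A(z-x)\|+480p+(5120Ln+1)\delta\mu$. Divide by $K=480$ and use $11Ln\delta\le\varepsilon\le\mu$:

$$\mu\rho/K\le\mu\|P^+A(z-x)\|+p+\mu^2. \tag{21}$$

Let $\tilde\Psi=h+b\ell_d+(B+b)c+\psi_{\beta^+}$. Its minimizer over $\mathcal B$ is $z$. By (10), (21), and $b\ge1$,
$$\begin{aligned}\min_{\mathcal B}\tilde\Psi&=\Psi(z)+b(\ell+c)(z)+p+\mu\|P^+A(z-x)\|-\frac{\|d\|^2}{2b}\\&\ge\min_{\mathcal B}\Psi+b(\ell+c)(z)+\frac{\mu\rho}{K}-2\mu^2.\end{aligned}$$

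Moreover, $\Psi^+\ge(1-\theta)\Psi+\theta\tilde\Psi$, because $\beta^+\ge\beta$.

Expanding $f$ about $x$ and using the convexity of $c$,
$$B^+\phi(x^+)\le B\phi(x)+\theta b(\ell+c)(z)+\frac{\theta^2b^2\rho^2}{2B^+}.$$
Since $b^2/B^+\le1/(16K^2)$, these inequalities combine to give
$$\sigma^+\ge\sigma+\mu t-\frac{t^2}{32}-2\mu^2,\qquad t=\frac{\theta\rho}{K}\in[0,16\mu].$$
The expression $\mu t-t^2/32$ is nonnegative on this interval. If $\theta<1$, then $t=16\mu$ and it equals $8\mu^2$. ∎

*Proof (Theorem 1):* A round uses at most $32L^2+16L+2\le33L^2$ products. An iteration, including the gradient and objective evaluations, uses at most $100L^4$. There are at most $1+\log_2(Ln/\varepsilon)\le L$ phases. The total is at most $100TL^5\le N$. In particular, $\dim U\le N$.

There are at most $N$ rounds. By (14), all rounds that reach line 4 are good with probability at least $1-\varepsilon$. Assume this event, so that Lemma 7 applies to every call. Choose $C$ large enough that $T\ge20000K^2$.

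Fix $u\in\mathcal B$, and put $W=W_N(u)$ and $\mu_*=16LW/T+\varepsilon$. If a recorded point has $\phi(x)\le\phi(u)$, there is nothing to prove, so assume that none does. Whenever $\mu\ge\mu_*$,

$$\psi_\beta(u)\le16\mu L(W+n\delta)\le T\mu^2. \tag{22}$$

We claim that every phase with $\mu\ge\mu_*$ begins with $\sigma\ge-T\mu^2$. The first phase has $\mu=Ln\ge\mu_*$, since $W\le n$. It begins with $\sigma=-B_0\|y\|^2/2\ge-T\mu^2$.

Consider a phase for which the claim holds, and let $T'$ of its iterations have $\theta<1$. At the end of line 2, Lemma 8, (20), and (22) give
$$(8T'-3T)\mu^2\le\sigma\le T\mu^2.$$
Hence at least $T/2$ iterations have $\theta=1$. Each of these replaces $B$ by $B+\sqrt B/(4K)$, which raises $\sqrt B$ by at least $1/(12K)$. So
$$B\ge T^2/(576K^2)\ge12B_0.$$

Line 3 multiplies $h$ and $B$ by $B_0/B\le1/12$, while it only halves the nonnegative function $\psi_\beta$. The new value of $\sigma$ is therefore at least $-(B_0/B)\,3T\mu^2\ge-T(\mu/2)^2$. This proves the claim.

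The last phase with $\mu\ge\mu_*$ has $\mu<2\mu_*$. By (20) and (22), its recorded point satisfies
$$\phi(x)-\phi(u)\le\frac{4T\mu^2}{B}\le\frac{9216K^2\mu_*^2}{T}\le\frac{CL^2W^2}{T^3}+\varepsilon.$$
Since $T\ge N/(200L^5)$, this is (11). ∎

### B. Proof of Theorem 3

Let $G$ be an $m\times m$ matrix of independent standard Gaussians, let $e_1$ be the first coordinate vector, and put $\xi=G^{-1}e_1$. We use the following facts.

- For $\kappa>0$, the least singular value of $G$ is at most $\kappa/\sqrt m$ with probability at most $2.35\kappa$ [22, Theorem 3.3].
- For $s>0$, $\ \Pr\{\|G\|\ge2\sqrt m+s\}\le e^{-s^2/2}$ [23].
- The number $1/\|\xi\|$ is the distance from the first row of $G$ to the span of the others. It is therefore distributed as the modulus of a standard Gaussian.
- The direction of $\xi$ is uniform, by rotation invariance. The spherical cap bound then gives $\Pr\{|v^T\xi|>s\|v\|\|\xi\|\}\le2e^{-ms^2/2}$ for each fixed $v$.

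*Lemma 9:* If a randomized method makes at most $m/4$ products with $G$ or $G^T$, its output $\hat\xi$ satisfies $\|G\hat\xi-e_1\|\ge1/(400\sqrt m)$ with probability at least $1/2$.

*Proof:* If $m\le3$, no product is allowed. By symmetry, the first entry of $G\hat\xi$ is nonpositive with probability at least $1/2$, which suffices.

Let $m\ge4$ and $t=\lfloor m/4\rfloor$. Reveal the first row of $G$ for free. Products with $G$ then reduce to products with the matrix $H$ formed by the other rows. We show that the method is unlikely to find an approximate null vector of $H$.

Consider more generally a standard Gaussian $D\times m$ matrix $H$. Maintain subspaces $S\subset\mathbb R^D$ and $V\subset\mathbb R^m$, initially zero, such that $HV\subset S$ and $H^T$ is known on $S$. Given the history, the block of $H$ from $V^\perp$ to $S^\perp$ is standard Gaussian.

After subtracting known components, each product needs at most one of the following moves. Both preserve these properties, because orthogonal parts of a Gaussian matrix are independent.

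- *Left move*, with a unit vector $s\perp S$. The row $H^Ts$ is revealed, and is standard Gaussian in $V^\perp$. Add $s$ to $S$.
- *Right move*, with a unit vector $v\perp V$. The component of $Hv$ in $S^\perp$ is $\alpha s$, where $\alpha\sim\chi_{D-\dim S}$ and $s$ is an independent uniform unit vector in $S^\perp$. Reveal also the row $H^Ts=\alpha v+g$, where $g$ is an independent standard Gaussian vector orthogonal to $V$ and $v$. Add $v$ to $V$ and $s$ to $S$.

The method could draw the vectors $s$ in the right moves itself. It is therefore a randomized strategy in a game that returns one row per move. The law of these rows depends on $D$ only through the degrees of freedom of the numbers $\alpha$.

Append a right move, if needed, so that $\hat\xi\in V$. Then $\|H\hat\xi\|^2$ is the sum of the squared inner products of $\hat\xi$ with the revealed rows. The event
$$\mathcal E=\big\{\hat\xi\ne0,\ \ \|H\hat\xi\|\le0.01\,\|\hat\xi\|/\sqrt m\big\}$$
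is thus determined by the play of the game.

Play the same strategy with $D=m$. In that game, $\mathcal E$ forces a square Gaussian matrix to have a singular value at most $0.01/\sqrt m$. Its probability is at most $0.0235$.

We compare this with the actual game, in which $D=m-1$. The density of $\chi_\nu$ relative to $\chi_{\nu+1}$ at $\alpha$ is $(\mathbb E\chi_\nu)/\alpha$. Its second moment under $\chi_{\nu+1}$ is $(\mathbb E\chi_\nu)^2/(\nu-1)\le\nu/(\nu-1)$.

There are at most $t+1$ moves, and each raises $\dim S$ by one. By successive conditioning, the likelihood ratio of the two games has second moment at most
$$\prod_{\nu=m-1-t}^{m-1}\frac{\nu}{\nu-1}=\frac{m-1}{m-2-t}\le3.$$
By Cauchy–Schwarz, $\Pr(\mathcal E)\le\sqrt{3\cdot0.0235}<0.27$ in the actual game.

With probability at least $1-0.27-0.0235-0.05>1/2$, three things now hold: $\mathcal E$ fails, $\|G^{-1}\|\le100\sqrt m$, and $\|\xi\|\ge1/2$. Suppose that also $\|G\hat\xi-e_1\|<1/(400\sqrt m)$. Then $\|\hat\xi-\xi\|<1/4$, so $\|\hat\xi\|>1/4$. This gives
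$$\|G\hat\xi-e_1\|\ge\|H\hat\xi\|>1/(400\sqrt m),$$
a contradiction. ∎

*Proof (Theorem 3):* We may assume that $\lambda=\lambda_m(\Sigma)>0$. Let the columns of $E\in\mathbb R^{k\times m}$ be the leading orthonormal eigenvectors of $\Sigma$, so that $\Sigma E=E\Lambda$ with $\Lambda$ diagonal. Put
$$R=\frac{\lambda\sqrt m}{20\sqrt{2\log(50n)}},\qquad A=\frac{GE^TA_0}{5\sqrt m},\qquad y=\frac{R\,e_1}{5\sqrt m},$$
and pad $A$ and $y$ with zeros to $k$ rows. Define
$$x_i=R\,|u_i|\,\frac{a_i^TE\Lambda^{-1}\xi}{\|a_i\|},$$
with $x_i=0$ if $a_i=0$. Then $A_0x=R\,\Sigma E\Lambda^{-1}\xi=RE\xi$, so $Ax=y$.

With probability at least $0.98$, we have $\|G\|\le5\sqrt m$, and hence $A^TA\preceq A_0^TA_0$. With probability at least $0.96$, we have $\|\xi\|\le20$.

The vectors $\Lambda^{-1}E^Ta_i/\|a_i\|$ have norm at most $1/\lambda$. The cap bound and a union bound show that, with probability at least $0.96$,
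$$|x_i|\le|u_i|\,\frac{R\|\xi\|}{\lambda}\sqrt{\frac{2\log(50n)}{m}}=|u_i|\,\frac{\|\xi\|}{20}\qquad\text{for all }i.$$
The pair $(A,x)$ therefore meets the constraints of the theorem with probability at least $0.9$.

The vector $y$ is deterministic, and a product with $A$ or $A^T$ can be simulated by one with $G$ or $G^T$. Apply Lemma 9 to $\hat\xi=E^TA_0\hat x/R$. With probability at least $1/2$,
$$\tfrac12\|A\hat x-y\|^2=\frac{R^2}{50m}\|G\hat\xi-e_1\|^2\ge\frac{\lambda^2}{Cm\log(2n)}.$$

The constraints and this inequality hold together with probability at least $0.4$. By averaging over $G$, some fixed $G$ meets the constraints and gives (13) with probability at least $0.4$ over the randomness of the method. ∎

## References

[1] S. J. Wright, R. D. Nowak, M. A. T. Figueiredo, "Sparse reconstruction by separable approximation," *IEEE Transactions on Signal Processing*, vol. 57, 2009.

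[2] A. Beck, M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, 2009.

[3] Y. Nesterov, "Gradient methods for minimizing composite functions," *Mathematical Programming*, vol. 140, 2013.

[4] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

[5] C. Guzmán, A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, 2015.

[6] I. Karmarkar, L. O'Carroll, A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[7] G. Kornowski, O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[8] Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314, 2026.

[9] J. Duchi, E. Hazan, Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

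[10] A. Ene, H. L. Nguyen, A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," *AAAI*, 2021.

[11] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

[12] A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian, "Fast and near-optimal diagonal preconditioning," arXiv:2008.01722, 2020.

[13] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," *NeurIPS*, 2023.

[14] A. Cutkosky, K. Boahen, "Online learning without prior information," *COLT*, 2017.

[15] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, "Acceleration with a ball optimization oracle," *NeurIPS*, 2020.

[16] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, "Optimal and adaptive Monteiro-Svaiter acceleration," *NeurIPS*, 2022.

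[17] A. Jambulapati, J. Li, K. Tian, "Robust sub-Gaussian principal component analysis and width-independent Schatten packing," *NeurIPS*, 2020.

[18] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, "Streaming algorithms for high-dimensional robust statistics," *ICML*, 2022.

[19] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[21] M. Dereziński, E. N. Epperly, R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[22] A. Sankar, D. A. Spielman, S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 28, 2006.

[23] K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.
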